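# A SHORT CONVERGENCE PROOF OF THE NONMONOTONE LINE SEARCH WITH A FORGETTING FACTOR FOR MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the global convergence theorem of Aminifard, Babaie-Kafaki, Habibian-Dehkordi and Toofan. For a continuously differentiable objective, the componentwise order, and their conditions on the search directions, every accumulation point of their nonmonotone backtracking method is Pareto critical. The customary induction on limits is replaced by passing to the limit in one block of consecutive iterates and inspecting its first maximizer. The argument also shows that compactness of the level set is unnecessary. For a general ordering cone, the componentwise reference value is shown to fail, and a scalarized version of the rule is shown to work.

**Mathematics Subject Classification.** 90C29, 65K05.

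**Keywords.** Multiobjective optimization, Pareto critical point, nonmonotone line search, forgetting factor, global convergence.

## 1. Introduction

In multiobjective optimization, several conflicting criteria are minimized at once, and descent algorithms aim at points where no direction improves all of them to first order. Fliege and Svaiter [6] introduced a steepest descent method of this kind, and Drummond and Svaiter [5] extended it to orders induced by cones. Both methods decrease the objective at every iteration, which can force short steps.

For a single objective, Grippo *et al.* [7] relaxed this requirement by comparing a trial value with the largest of several recent values. Multiobjective versions were developed by Qu *et al.* [14] and Mita *et al.* [12]. Then, Aminifard *et al.* [1] discounted the older values by a forgetting factor and stated that all accumulation points are Pareto critical ([1], Theorem 3.1). Their proof has four phases and, for its central limit, refers to the proof of Lemma 8 of [12].

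The main difficulty with a max-type rule is to show that the steps vanish. The standard argument, due to [7], selects an index $l(k)$ attaining each maximum. It proves by simultaneous induction on $j$ that the steps at $l(k)-j$ tend to zero and that the function values there tend to the limit of the maxima. A change of indices then recovers the whole sequence. This scheme persists in recent work, where each round of the induction is justified by uniform continuity (Kanzow and Mehlitz [10]), by a separate compactness lemma (Liu *et al.* [11], Lemmas 3.1 and 3.7), or by local Lipschitz continuity of the gradient (Jia and Wang [9], Proposition 4.1). Other approaches include the block estimates of Dai [3], the direct-search merit functions of Ding *et al.* [4], and the multiobjective complexity analysis of Pinheiro and Grapiglia [13]. These assume Lipschitz or Hölder continuous gradients, which the theorem of [1] does not.

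Here, we take the limit first. A block of $M+2$ consecutive iterates, where $M$ is the memory length, converges along a subsequence. All that remains of the induction is to pick the first maximizer among $M+1$ numbers. The indices $l(k)$, the simultaneous induction and the change of indices disappear, and this part of the proof involves only one objective. The tools are the Bolzano–Weierstrass and mean value theorems.

The closest precedent we know for the key step is Lemma 3.8 of [11]. It treats the special case in which the maxima reach their limit after finitely many iterations, and observes that an iterate at that level equals its predecessor. We apply this observation to the limit block, where it settles the general case. Taking limits of trajectory segments is familiar from invariance principles for delay equations [8]. Our treatment of a rejected trial step is the classical Armijo argument [2, 6].

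Section 2 fixes the notation, and Section 3 contains the proof. The compactness assumption and the ordering cone are examined in Section 4. Section 5 concludes the paper.

## 2. Preliminaries

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable with Jacobian $\mathrm{JF}$, and let $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm. We write $u\preceq v$ when $u_i\le v_i$ for all $i$.

This is the order of the cone $K=\mathbb{R}^m_+$. Although [1] uses the notation of a general cone $K$, its reference value, criticality measure, descent condition and proof are all componentwise. Example 4.1 shows that, with those definitions, the theorem is false for a general $K$.

**Definition 2.1.** A point $x$ is *Pareto critical* if no $d\in\mathbb{R}^n$ satisfies $(\mathrm{JF}(x)d)_i<0$ for all $i$.

Following [6], put

$$
f_x(d)=\max_{1\le i\le m}(\mathrm{JF}(x)d)_i,\qquad 
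\theta(x)=\min_{d\in\mathbb{R}^n}\Big\{f_x(d)+\tfrac12\|d\|^2\Big\}. \tag{2.1}
$$

The choice $d=0$ gives $\theta(x)\le0$. Since $f_x$ is positively homogeneous, $\theta(x)<0$ exactly when $f_x(d)<0$ for some $d$. Thus, $x$ is Pareto critical if and only if $\theta(x)=0$.

We consider iterations of the form

$$
x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k\ge0, \tag{2.2}
$$

and abbreviate $F^k=F(x_k)$, $\mathrm{JF}^k=\mathrm{JF}(x_k)$ and $\theta_k=\theta(x_k)$.

## 3. Analysis of the nonmonotone line search by a limit block

The line search of [1] accepts a trial step length $t$ when

$$
F(x_k+td_k)\preceq\mathfrak F^k+\gamma t\,\mathrm{JF}^kd_k,\qquad 
\mathfrak F_i^k=\max_{0\le j\le m(k)}\eta^{\operatorname{sgn}(F_i^{k-j})j}F_i^{k-j}, \tag{3.1}
$$

where

- $\gamma\in(0,1)$ is the Armijo parameter;
- $\eta\in(0,1]$ is the forgetting factor;
- $m(k)=\min\{k,M\}$ for a fixed integer $M\ge0$;
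- the trial step lengths are $a,\sigma a,\sigma^2a,\dots$, with $a>0$ and $\sigma\in(0,1)$.

Starting the trials at $\sigma a$, as in item (iii) of Theorem 3.1 of [1], merely renames $a$.

Let $C_i^k=\max_{0\le j\le m(k)}F_i^{k-j}$ be the undiscounted maximum. The weights in (3.1) never increase a value, whatever its sign, and the weight for $j=0$ is one. Hence,

$$
F^k\preceq\mathfrak F^k\preceq C^k. \tag{3.2}
$$

Nothing else about the forgetting factor will be used.

**Theorem 3.1.** *Let $F$ be continuously differentiable, let $\{x_k\}_{k\ge0}$ be given by (2.2), and suppose that*

(i) *$\Omega_0=\{x:F(x)\preceq F(x_0)\}$ is compact;*

(ii) *for some $c_1,c_2>0$ and all $k$,*

$$
\max_{1\le i\le m}(\mathrm{JF}^kd_k)_i\le-c_1|\theta_k|,\qquad \|d_k\|^2\le c_2|\theta_k|;
$$

(iii) *$\alpha_k$ is the first of $a,\sigma a,\sigma^2a,\dots$ that satisfies (3.1).*

*Then $\{x_k\}_{k\ge0}\subseteq\Omega_0$, $\theta_k\to0$, and $\theta(\bar x)=0$ at every accumulation point $\bar x$.*

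*Proof.* The argument is divided into four short phases.

**Phase 1.** *The vectors $C^k$ are nonincreasing, and $x_k\in\Omega_0$.*

Put $c=\gamma c_1/(ac_2)$. By (3.1), (3.2), (ii) and $\alpha_k\le a$, for each $i$ we have

$$
F_i^{k+1}\le C_i^k-\gamma c_1\alpha_k|\theta_k|\le C_i^k-c\|s_k\|^2. \tag{3.3}
$$

Every value entering $C_i^{k+1}$ other than $F_i^{k+1}$ also enters $C_i^k$. So, $C^{k+1}\preceq C^k$ and $F^k\preceq C^k\preceq C^0=F(x_0)$.

**Phase 2.** *Every infinite index set $I$ has an infinite subset $I'$ along which $x_k$ and $x_{k+1}$ converge to the same point.*

By (i), choose $I'\subseteq I$ along which

$$
(x_k,x_{k+1},\dots,x_{k+M+1})\to(y_0,y_1,\dots,y_{M+1}).
$$

Let $L$ be the limit of the monotone sequence $\{C_1^k\}$. Passing to the limit in $C_1^{k+M+1}=\max_{1\le j\le M+1}F_1(x_{k+j})$, and in (3.3) at the index $k+j-1$, gives

$$
L=\max_{1\le j\le M+1}F_1(y_j),\qquad F_1(y_j)+c\|y_j-y_{j-1}\|^2\le L\quad(1\le j\le M+1).
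$$

Take the smallest $j\ge1$ with $F_1(y_j)=L$. The inequality forces $y_{j-1}=y_j$, so $F_1(y_{j-1})=L$ as well. By minimality $j=1$, and therefore $y_1=y_0$.

**Phase 3.** *$\theta_k\to0$.*

Along $I'$ we have $x_k\to y_0$ and $s_k\to0$. If $\alpha_k=a$, then (ii) gives

$$
ac_1|\theta_k|\le\|\mathrm{JF}^k\|\,\|s_k\|. \tag{3.4}
$$

Otherwise, $t=\alpha_k/\sigma$ was rejected. Since $F^k\preceq\mathfrak F^k$, some $i$ satisfies

$$
F_i(x_k+td_k)-F_i^k>\gamma t(\mathrm{JF}^kd_k)_i.
$$

The mean value theorem yields a point $z_k$ with $\|z_k-x_k\|\le\|s_k\|/\sigma$ and $(\mathrm{JF}(z_k)d_k)_i>\gamma(\mathrm{JF}^kd_k)_i$. Subtracting $(\mathrm{JF}^kd_k)_i$ and using (ii), we get

$$
(1-\gamma)c_1|\theta_k|<\big((\mathrm{JF}(z_k)-\mathrm{JF}^k)d_k\big)_i\le\|\mathrm{JF}(z_k)-\mathrm{JF}^k\|\sqrt{c_2|\theta_k|},
$$

and so

$$
(1-\gamma)c_1\sqrt{|\theta_k|}\le\sqrt{c_2}\,\|\mathrm{JF}(z_k)-\mathrm{JF}^k\|. \tag{3.5}
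$$

By continuity of $\mathrm{JF}$ at $y_0$, the right-hand sides of (3.4) and (3.5) tend to zero along the respective indices of $I'$. Thus, $\theta_k\to0$ along $I'$. As $I$ was arbitrary, $\theta_k\to0$.

**Phase 4.** *$\theta(\bar x)=0$.*

For any fixed $d$ we have $\theta_k\le f_{x_k}(d)+\frac12\|d\|^2$. Along a subsequence converging to $\bar x$, this gives $0\le f_{\bar x}(d)+\frac12\|d\|^2$. Hence $\theta(\bar x)\ge0$, that is, $\theta(\bar x)=0$. □

Note that, under (ii), the step length in (iii) always exists. If $\theta_k=0$, then $d_k=0$ and the first trial is accepted by (3.2). If $\theta_k<0$, all components of $\mathrm{JF}^kd_k$ are negative, so differentiability, $\gamma<1$ and (3.2) give (3.1) for all small $t>0$.

Also, the steepest descent direction, namely the minimizer $d_k$ in (2.1) at $x_k$, satisfies (ii). Indeed, $t=1$ minimizes $tf_{x_k}(d_k)+\frac12t^2\|d_k\|^2$ over $t\ge0$. Therefore $f_{x_k}(d_k)=-\|d_k\|^2=2\theta_k$, and one may take $c_1=1$ and $c_2=2$.

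## 4. Compactness and the ordering cone

The proof above uses (i) only to extract one convergent block. This makes it easy to remove. A similar localization appears in [9] for scalar proximal gradient methods, with a locally Lipschitz gradient and an objective that is bounded below.

**Corollary 4.1.** *Let $F$ be continuously differentiable and assume only (ii) and (iii). Then $\{x_k\}_{k\ge0}\subseteq\Omega_0$, $\theta_k\to0$ along every bounded subsequence of iterates, and every accumulation point is Pareto critical.*

*Proof.* Phase 1 does not use (i). From (ii),

$$
\|d_k\|^2\le-\frac{c_2}{c_1}(\mathrm{JF}^kd_k)_1\le\frac{c_2}{c_1}\|\mathrm{JF}^k\|\,\|d_k\|,
$$

and so $\|s_k\|\le(ac_2/c_1)\|\mathrm{JF}^k\|$. Hence, if $\{x_k\}_{k\in I}$ is bounded, so is $\{x_{k+1}\}_{k\in I}$. Applying this $M+1$ times shows that the blocks in Phase 2 are bounded for $k\in I$. Phases 2 and 3 then apply to every infinite subset of $I$, giving $\theta_k\to0$ along $I$. Phase 4 needs only this limit along a subsequence converging to $\bar x$. □

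Next, let $K\subset\mathbb{R}^m$ be a closed, convex and pointed cone with nonempty interior, and write $u\preceq_Kv$ for $v-u\in K$. It is not enough to replace $\preceq$ by $\preceq_K$ in (3.1) and in $\Omega_0$.

**Example 4.1.** Let $K=\{(u,v):2u+v\ge0,\ u+2v\ge0\}$ and

$$
F(x)=\big((x+3)^2,(x-1)^2\big),\qquad x\in\mathbb{R}.
$$

Take $x_0=4$, $d_k=-2x_k$, $a=\eta=M=1$ and $\gamma=1/16$. The relevant values are as follows.

| $x$ | $F(x)$ | $\mathrm{JF}(x)(-2x)$ | $\theta(x)$ |
|---|---|---|---|
| $4$ | $(49,9)$ | $(-112,-48)$ | $-18$ |
| $-4$ | $(1,25)$ | $(-16,-80)$ | $-2$ |

We claim that the unit step is always accepted, so that $x_k=4(-1)^k$. Along this sequence, $\mathfrak F^0=(49,9)$ and $\mathfrak F^k=(49,25)$ for $k\ge1$. The vector

$$
\mathfrak F^k+\gamma\,\mathrm{JF}^kd_k-F(x_k+d_k)
$$

equals $(41,-19)$ for $k=0$, $(-1,11)$ for odd $k$, and $(41,-3)$ for even $k\ge2$. All three belong to $K$, which proves the claim.

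Condition (ii) holds with $c_1=1$ and $c_2=32$. The set $\{x:F(x)\preceq_KF(x_0)\}$ is compact, since it is closed and $2F_1+F_2\le107$ on it. Nevertheless, $\theta\ne0$ at both accumulation points. Neither point is critical with respect to $K$ either, because $\mathrm{JF}(x)(-2x)\in-\operatorname{int}(K)$ at both.

The remedy is to form the reference values from the functionals that define $K$, in the manner of the scalarization in [5]. Let $W$ be a compact set of unit vectors such that

$$
K=\{u:\langle w,u\rangle\ge0\ \text{for all }w\in W\}.
$$

The unit vectors of the dual cone form such a set. For $K=\mathbb{R}^m_+$, choosing the coordinate vectors recovers Section 3.

**Corollary 4.2.** *In (2.1), (3.1) and (ii), replace the components $F_i$ by the functions $\langle w,F\rangle$, $w\in W$, so that (3.1) is one scalar inequality for each $w$. Define $\Omega_0$ by $\preceq_K$. Then Theorem 3.1 and Corollary 4.1 remain valid, with Pareto criticality meaning $\theta(\bar x)=0$ for the resulting function $\theta$.*

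*Proof.* Inequality (3.2) and Phase 1 hold for each $w\in W$, which gives $F^k\preceq_KF(x_0)$. Phase 2 and the bound on $\|s_k\|$ in Corollary 4.1 use one fixed $w$. Phase 3 uses a $w$ for which the trial step fails, and its estimates are unchanged because $\|w\|=1$. Phase 4 uses the continuity of $x\mapsto\max_{w\in W}\langle w,\mathrm{JF}(x)d\rangle$, which follows from that of $\mathrm{JF}$. □

## 5. Conclusions

The convergence theorem of [1] has been proved for the componentwise order, under its original hypotheses and without invoking any earlier convergence lemma. The forgetting factor enters only through (3.2), and the memory of the line search is handled by the first maximizer in a single limit block. The same proof removes the compactness assumption and covers general cones once the rule is scalarized.

Like the theorem of [1], our results concern a fixed initial trial step and the criticality of accumulation points. The adaptive initial step and the acceleration scheme used in the algorithms of [1] are not covered, and could be examined in future work.

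## References

[1] Z. Aminifard, S. Babaie-Kafaki, F. Habibian-Dehkordi and M. Toofan, Accelerated nonmonotone line search technique for multiobjective optimization. *RAIRO-Oper. Res.* **58** (2024) 2783–2795.

[2] D.P. Bertsekas, Nonlinear Programming, 2nd edition. Athena Scientific, Belmont (1999).

[3] Y.H. Dai, On the nonmonotone line search. *J. Optim. Theory Appl.* **112** (2002) 315–330.

[4] A. Ding, T.H. Tran and L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. Preprint arXiv:2609.11567 (2026).

[5] L.M.G. Drummond and B.F. Svaiter, A steepest descent method for vector optimization. *J. Comput. Appl. Math.* **175** (2005) 395–414.

[6] J. Fliege and B.F. Svaiter, Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **51** (2000) 479–494.

[7] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* **23** (1986) 707–716.

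[8] J.R. Haddock and J. Terjéki, Liapunov–Razumikhin functions and an invariance principle for functional differential equations. *J. Differ. Equ.* **48** (1983) 95–122.

[9] X. Jia and K. Wang, Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. Preprint arXiv:2612.50481 (2027).

[10] C. Kanzow and P. Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *J. Optim. Theory Appl.* **195** (2022) 624–646.

[11] P. Liu, B. Mordukhovich and H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. Preprint arXiv:2612.26320 (2026).

[12] K. Mita, E.H. Fukuda and N. Yamashita, Nonmonotone line searches for unconstrained multiobjective optimization problems. *J. Global Optim.* **75** (2019) 63–90.

[13] M.E. Pinheiro and G.N. Grapiglia, Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. Preprint arXiv:2411.09466 (2024).

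[14] S. Qu, Y. Ji, J. Jiang and Q. Zhang, Nonmonotone gradient methods for vector optimization with a portfolio optimization application. *Eur. J. Oper. Res.* **263** (2017) 356–366.
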